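# Kaczmarz algorithms in several variables, divergent products of projections, and slice-singular measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Kwapień–Mycielski theorem on the Kaczmarz algorithm fails in $d\ge 2$ variables for every increasing ordering of the nonnegative frequencies. Here "increasing" means that $n$ is used before $m$ whenever $n_i<m_i$ for all $i$. For each such ordering we construct a purely atomic, hence slice-singular, measure on $\mathbb T^d$ for which the infinite product of projections diverges, and the auxiliary sequence has no lower frame bound. Divergence also occurs when finite blocks of frequencies are used at each step, and effectiveness also fails for non-atomic measures of dimension zero. The measure depends on the ordering, and for $d=2$ we show that it must.

**Contents.** 1. Introduction. 2. Slice-singular measures, and orderings of frequencies. 3. Projections, weights, and progressions. 4. Mixed measures and remainders. 5. Atomic and fractal measures. 6. Orderings adapted to the measure.

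## 1. Introduction

This paper concerns the infinite products of projections which arise when the Kaczmarz algorithm is applied to complex exponentials in a space $L^2(\mu)$. On the circle, the natural ordering $0,1,2,\dots$ of the frequencies makes the algorithm converge for every singular measure [KM, HW]. Jorgensen, Song and Tian [JST] introduced *slice-singular* measures as the counterpart in several variables. They proved that the exponentials with frequencies in $\mathbb N_0^2$ are then total [JST, Theorem 2.4]. They also stated, without specifying an ordering, that the exponentials are effective, i.e., that the algorithm recovers every vector [JST, Remark 3.18]. We examine how far totality can be improved to effectiveness.

***Organization and main results.***

Our main result is Theorem 2.5, together with Corollary 2.6. For $d\geq2$ and *every* increasing ordering of $\mathbb N_0^d$, there is a purely atomic measure for which the algorithm diverges. This covers the orderings by total degree, by cubes, by balls and by hyperbolic crosses, with ties broken arbitrarily. It also covers the projection-valued algorithm of [JST] applied, for instance, to the spaces of homogeneous polynomials. Section 3 contains three lemmas, and the measures are constructed in Sections 4 and 5. In Section 6 we show that each slice-singular measure on $\mathbb T^2$ has an effective increasing ordering of its own. So, for increasing orderings in two variables, the statement in [JST] holds if the ordering may depend on the measure, and fails for every ordering fixed in advance.

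The proof exploits frequencies $\alpha$ such that neither $\alpha$ nor $-\alpha$ lies in $\mathbb N_0^d$. These exist only when $d\geq2$. Modulating a measure along $\alpha$ can make $e_n$ and $e_{n+\alpha}$ almost parallel, although the algorithm never tests a nonzero multiple of $\alpha$. Van der Waerden's theorem supplies long progressions with such a step which the algorithm visits in order. Along them, the error vector is moved towards a set of small measure with almost no loss of norm. The rest of the measure can then be turned into atoms.

That many projections onto nearby subspaces can turn a vector at little cost is a known principle. It underlies the counterexamples of Paszkiewicz [P] and Kopecká–Müller [KoM] to the Amemiya–Ando conjecture, where the subspaces and their order may be chosen freely. Here the order is prescribed, and only the measure is at our disposal. Our use of rapidly oscillating factors follows the classical construction of Riesz products.

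## 2. Slice-singular measures, and orderings of frequencies

**Notation.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $e_n(x)=e^{2\pi i n\cdot x}$, and $|n|=\max_i|n_i|$. "Polynomial" means trigonometric polynomial. Its spectrum, $\operatorname{spec}F$, is the support of $\widehat F$, and its degree is the largest $|n|$ in the spectrum. Integrals with no indicated measure are Lebesgue integrals. We write $\|\cdot\|_\mu$ and $\|\cdot\|_w$ for the norms of $L^2(\mu)$ and $L^2(w\,dx)$. Inner products are linear in the second variable. Probability measures carry the weak* topology.

We start from the one-variable result.

**Theorem 2.1** (Kwapień–Mycielski [KM]; see also [HW]). *Let $\mu$ be a singular probability measure on $\mathbb T$, and let $P_k$ be the projection onto $e_k$ in $L^2(\mu)$. Then $(1-P_k)\cdots(1-P_0)\to0$ strongly.*

**Definition 2.2** ([JST]). Disintegrate a probability measure on $\mathbb T^2$ as $d\mu=\sigma^x(dy)\,d\xi(x)$. Then $\mu$ is *slice singular* if $\xi$, and $\xi$-almost every $\sigma^x$, are singular.

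For $d>2$ the definition is iterated [BHJW]. A measure carried by a set of Hausdorff dimension zero is slice singular in every order of the variables, since projections and slices of such a set also have dimension zero.

**Definition 2.3.** A *schedule* is a surjection $\tau:\mathbb N_0^d\to\mathbb N_0$ with finite fibers $\Lambda_k=\tau^{-1}(k)$. It is *increasing* if
$$n_i<m_i\ \text{ for all } i\quad\Longrightarrow\quad\tau(n)<\tau(m).$$
An *enumeration* is a bijective schedule.

**Example 2.4.** For $d=1$, the only increasing schedule is $\tau(n)=n$. In general, the following are increasing:

1. every enumeration which extends the coordinatewise partial order;
2. every enumeration along which a fixed $\ell^p$-norm, or $\prod_i(n_i+1)$, is nondecreasing;
3. the block schedules $\tau(n)=n_1+\dots+n_d$ and $\tau(n)=\max_i n_i$.

Given a schedule and a probability measure $\mu$, let $P_k$ be the selfadjoint projection in $L^2(\mu)$ onto $\operatorname{span}\{e_n:n\in\Lambda_k\}$. Set
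$$T_k=T_k^\mu=(1-P_k)\cdots(1-P_0),\qquad Q_k=P_kT_{k-1},\qquad Q_0=P_0.$$
By [JST, Theorem 3.5],
$$f-T_kf=\sum_{j\le k}Q_jf,\qquad \|f\|^2-\|T_kf\|^2=\sum_{j\le k}\|Q_jf\|^2.\tag{2.1}$$
The schedule is *effective* for $\mu$ if $T_k\to0$ strongly. For an enumeration $n_0,n_1,\dots$, we have $Q_kf=\langle g_k,f\rangle e_{n_k}$, where $\{g_k\}$ is the *auxiliary sequence*. Effectiveness then means that $\{g_k\}$ is a Parseval frame.

**Theorem 2.5.** *Let $d\ge2$, let $\tau$ be an increasing schedule, and let $0<\varepsilon<1$. There is a purely atomic probability measure $\mu$ on $\mathbb T^d$ such that:*

*(i) for $f_1(x)=e^{-2\pi ix_1}$, we have $\|T_kf_1\|_\mu\ge1-\varepsilon$ for all $k$;*

*(ii) $\displaystyle\sup_{\|f\|_\mu\le1}\ \lim_{k\to\infty}\|T_kf\|_\mu=1$.*

*There is also a non-atomic probability measure with properties (i) and (ii), carried by a set of Hausdorff dimension zero.*

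**Corollary 2.6.** *For the atomic measure of Theorem 2.5, the system $\{e_n\}_{n\in\mathbb N_0^d}$ is total in $L^2(\mu)$, but $T_k$ has no strong limit. The series $\sum_kQ_kf$ diverges in norm for $f=f_1$, and also for $f=e_m$ with some $m\in\mathbb N_0^d$. If $\tau$ is an enumeration, then $\{g_k\}$ has no lower frame bound.*

*Proof.* For $g\in L^2(\mu)$ and an atom $a$, dominated convergence gives Wiener's formula
$$g(a)\mu(\{a\})=\lim_{N\to\infty}N^{-d}\sum_{n\in[0,N)^d}\langle e_n,g\rangle e_n(a).$$
So $g=0$ whenever $\langle e_n,g\rangle\to0$ as $n\to\infty$ in $\mathbb N_0^d$. In particular the system is total.

If $T_kf\to g$ in norm, then $|\langle e_n,g\rangle|\le\|g-T_{\tau(n)}f\|\to0$, and hence $g=0$. By (i), $T_kf_1$ therefore diverges. The subspace $\{f:T_kf\to0\}$ is closed and proper, so it omits some $e_m$ with $m\in\mathbb N_0^d$. The remaining assertions follow from (ii) and (2.1). ∎

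*Literature guide.* The closest positive results are in [HJW, BHJW]; see also [BGHJ, ABW]. For slice-singular measures, the first two papers obtain *iterated* Fourier expansions, with one limit for each variable, by projecting onto whole rows of frequencies at once. Those expansions, and the Parseval frames of [JST, Section 4], are unaffected by Theorem 2.5. The closest negative result we know is [BHJ, Theorem 4.13]: for a singular measure on the circle, all Kaczmarz series converge unconditionally only if the support is finite. That result concerns rearranging a convergent series with fixed coefficients. In Theorem 2.5 the algorithm computes its coefficients for the given ordering, and diverges nonetheless.

## 3. Projections, weights, and progressions

Through Section 5, we fix $d\geq2$ and an increasing schedule $\tau$.

### 3.1. Products of projections

The first lemma compares an orbit of the algorithm with a sequence of our own choosing.

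**Lemma 3.1.** *Let $P_k$ be selfadjoint projections, let $x_k=(1-P_k)x_{k-1}$ for $k>k_0$, and let $u_k$ be arbitrary vectors. Then, for $l\ge k_0$,*
$$\|x_l-u_l\|\le\|x_{k_0}-u_{k_0}\|+\sum_{k_0<k\le l}\|(1-P_k)(u_k-u_{k-1})\|+\Big(\sum_{k_0<k\le l}\|P_ku_k\|^2\Big)^{1/2}.$$

*Proof.* The decomposition $x_k-u_k=(1-P_k)(x_{k-1}-u_k)-P_ku_k$ is orthogonal. Hence
$$\|x_k-u_k\|^2\le\big(\|x_{k-1}-u_{k-1}\|+\|(1-P_k)(u_k-u_{k-1})\|\big)^2+\|P_ku_k\|^2.$$
Now use induction and the inequality $(y+\sqrt Z)^2+z\le(y+\sqrt{Z+z})^2$, valid for $y,z,Z\geq0$. ∎

### 3.2. A weight on the two-torus

Let $S=\{(i,j)\in\mathbb Z^2:j\ge1\}\cup\{(i,0):i\ge1\}$ be the lexicographic half-plane, and set $\theta=1-2^{-10}$. In the next lemma, $\gamma$ plays the role of the Kaczmarz series of the constant function in $L^2(h)$, with frequencies $j\geq1$ taken in lexicographic order.

**Lemma 3.2.** *For every $\eta>0$ there are polynomials $H,\gamma$ on $\mathbb T^2$ with $\operatorname{spec}H\subset S$, $\operatorname{spec}\gamma\subset\mathbb Z\times\{1\}$ and $h:=1+H+\overline H>0$, such that:*

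*(i) $\sum|\widehat\gamma|<1$ and $\sum|\widehat\gamma|^2<\eta^2$;*

*(ii) $\sum_{i\in\mathbb Z,\,j\ge1}|\widehat{H(1-\gamma)}(i,j)|^2<\eta^2\min h$;*

*(iii) $\int|1-\gamma|^2h>1$ and $\int|1-\gamma|\,h<\theta$.*

*Proof.* All the inequalities are strict. It therefore suffices to find $H,\gamma$ with absolutely convergent Fourier series, and then truncate.

Write $z=e_{(1,0)}$, $\zeta=e_{(0,1)}$ and $c=1/8$. Choose $\rho\in(1/2,1)$ with $\kappa:=(1-\rho^2)/\rho^2<\min(1/8,\eta^2)$. Set
$$\phi=\frac{\rho z}{1-\rho z},\qquad\gamma=c\kappa\,\overline\phi\,\zeta,\qquad H=\frac{\phi}{1-\gamma}.$$
The Poisson kernel $p=1+\phi+\overline\phi$ satisfies
$$p=\kappa|\phi|^2,\qquad\int|\phi|^2=1/\kappa,\qquad\int p^2=1+2/\kappa.$$
We have $\sum|\widehat\gamma|=c(1+\rho)/\rho\le3/8$ and $\sum|\widehat\gamma|^2=c^2\kappa$. This gives (i), and shows that $H$ has an absolutely convergent series with spectrum in $S$.

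Since $\phi\gamma=cp\zeta$,
$$h=p\Big(1+2\operatorname{Re}\frac{c\zeta}{1-\gamma}\Big)\ge\frac p2>0.$$
Since $H(1-\gamma)=\phi$, the left side of (ii) is zero.

As a function of $\zeta$, the weight $h$ has constant term $p$, and its coefficient of $\overline\zeta$ is $cp$. Also $|\gamma|^2=c^2\kappa p$. Thus
$$\int\gamma h=c^2\kappa\int\overline\phi\,p=c^2,\qquad\int|\gamma|^2h=\int|\gamma|^2p=c^2(\kappa+2).$$
It follows that $\int|1-\gamma|^2h=1+c^2\kappa>1$.

Finally, $|1-\gamma|-1\ge-\operatorname{Re}\gamma$. Integrating first in $\zeta$, we get
$$\int(|1-\gamma|-1)^2h\ge\frac12\int\max(-\operatorname{Re}\gamma,0)^2\,p=\frac18\int|\gamma|^2p\ge\frac{c^2}4.$$
Expanding the square gives $2\int|1-\gamma|h\le2+c^2\kappa-c^2/4<2\theta$. ∎

### 3.3. Progressions in an increasing schedule

We say that $X\subset\mathbb N_0^d$ *precedes* $Y\subset\mathbb N_0^d$ if $\tau(n)<\tau(m)$ for all $n\in X$ and $m\in Y$. Cubes are understood as sets of lattice points.

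We use van der Waerden's theorem [W]: given a number of colors and a length, there is $W$ such that every coloring of $\{1,\dots,W\}$ with that many colors has a monochromatic arithmetic progression of that length.

**Lemma 3.3.** *For $b,L\in\mathbb N$ there is an integer $C=C(b,L)$ with the following property. For every $M\in\mathbb N$ there are $\alpha,\omega\in\mathbb Z^d$ such that:*

*(i) $|\alpha|\le C$, and $\alpha$ has a coordinate $>b$ and a coordinate $<-b$;*

*(ii) every coordinate of $\omega$ is at least $M$;*

*(iii) the cubes $\omega+i\alpha+[-b,b]^d$, $-L\le i\le L$, lie in $\mathbb N_0^d$, and each precedes the next.*

*Proof.* For $q=(x,y)\in\mathbb N_0^2$, put
$$\iota(q)=(M,\dots,M)+(2b+1)(x,y,\dots,y),\qquad t(q)=\max\{\tau(n):0\le n\le\iota(q)\}.$$
Inequalities between vectors are meant in every coordinate. The function $t$ is nondecreasing in each variable. On the cube $\{n:\iota(q)<n\le\iota(q+(1,1))\}$, which is a translate of $[-b,b]^d$, we have $t(q)<\tau\le t(q+(1,1))$.

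Let $\ell=2L$. It suffices to find an arithmetic progression $q_0,\dots,q_\ell$ in $\mathbb N_0^2$ such that
$$t(q_i+(1,1))\le t(q_{i+1}),\qquad0\le i<\ell,\tag{3.1}$$
and whose step is bounded in terms of $L$ and has one positive and one negative coordinate.

Set $N=\ell+1$, and call $(x,y)$ a *barrier* if $t(x+2N,y)\le t(x,y+1)$. Let $W$ correspond to $5\ell$ colors and length $2\ell$. Consider the rectangles
$$R_r=[0,5\ell N)\times[rN,(r+1)N),\qquad1\le r\le W.$$

*Case 1: some $R_r$ contains no barrier.* Take $q_i=(i(4N+1),\,rN+\ell-i)$. If $i<\ell$ and $q_i=(x,y)$, then $(x+1,y)$ and $(x+1+2N,y-1)$ lie in $R_r$. Hence
$$t(x+1,y+1)<t(x+1+2N,y)<t(x+1+4N,y-1),$$
which gives (3.1).

*Case 2: each $R_r$ contains a barrier $(x_r,y_r)$.* Color $r$ by $\lfloor x_r/N\rfloor$. Every other term of a monochromatic progression gives indices $r_i=r_0+ig$, $0\le i<\ell$, of a common color $j$, with $2\le g\le W$. Let $X=(j+1)N$. For $r=r_i$ we have $x_r<X$ and $X+N\le x_r+2N$, so
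$$t(X+N,rN)\le t(x_r+2N,y_r)\le t(x_r,y_r+1)\le t(X,(r+1)N).$$
Take $q_i=(X+\ell-i,\,(r_0+ig)N-1)$. For $i<\ell$ we have $q_i+(1,1)\le(X+N,r_iN)$ and $q_{i+1}\ge(X,(r_i+1)N)$. Again (3.1) follows. ∎

## 4. Mixed measures and remainders

A *mixed measure* is a probability measure $\nu=\sigma+w\,dx$, where $\sigma\geq0$ is finitely supported (possibly zero) and $w$ is a strictly positive polynomial. For a polynomial $F$, let $F^\circ\in L^2(\nu)$ equal $0$ at the atoms and $F$ elsewhere. Then, for polynomials $g$,
$$\langle e_n,F^\circ\rangle=\widehat{Fw}(n),\qquad\|g-F^\circ\|_\nu^2=\int|g|^2d\sigma+\int|g-F|^2w.\tag{4.1}$$
In particular, $P_kF^\circ=0$ beyond an index depending only on $F$ and $w$. From that index on, $\|T_kf-F^\circ\|_\nu$ is nonincreasing.

**Observation (continuity).** Fix $k$ and a polynomial $f$. The measures for which the Gram matrices of $\Lambda_0,\dots,\Lambda_k$ are invertible form an open set containing all mixed measures. On this set, $T_k^\nu f$ is a polynomial with spectrum in a fixed finite set. Its coefficients depend continuously on $\nu$, being rational functions of finitely many Fourier coefficients of $\nu$.

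**Definition 4.1.** Let $f,F$ be polynomials and $0<\delta<1$. We call $F$ a *$\delta$-remainder of $f$* for the mixed measure $\nu$ if
$$\|F\|_w>1-\delta\qquad\text{and}\qquad\lim_{k\to\infty}\|T_k^\nu f-F^\circ\|_\nu<\delta.$$

Since $\|T_kf\|$ is nonincreasing, this implies
$$\|T_k^\nu f\|_\nu>1-2\delta\qquad\text{for all }k.\tag{4.2}$$

The main step reduces the $L^1$-norm of a remainder while keeping the same $\delta$.

**Proposition 4.2.** *Let $\nu=\sigma+w\,dx$ be mixed, and let $F_i$ be a $\delta_i$-remainder of $f_i$, $1\le i\le s$. Let $\mathcal U$ be an open neighborhood of $\nu$, and let $\varrho>0$. There is a mixed measure $\nu'=\sigma'+w'dx\in\mathcal U$, with $\sigma'$ obtained by moving each atom of $\sigma$ by less than $\varrho$, for which each $f_i$ has a $\delta_i$-remainder $F_i'$ satisfying*
$$\int|F_i'|\,w'\le\theta\int|F_i|\,w.$$

*Proof.* We write $(f,F,\delta)$ for any of the $s$ triples. All parameters are chosen to work for each of them.

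*Step 1: the constants.* Let $B\geq1$ bound the degrees of $w$ and $F$, let $A$ bound $\sum|\widehat F|$, and let $r$ be the number of atoms. Choose $k_0\ge\max\{\tau(n):n\in\mathbb N_0^d,\ |n|\le2B\}$ and $\epsilon>0$ with $\|T_{k_0}^\nu f-F^\circ\|_\nu<\delta-3\epsilon$.

By continuity and (4.1), we may decrease $\varrho$ and choose $b_0\in\mathbb N$ so that
$$\nu'\in\mathcal U,\qquad\|T_{k_0}^{\nu'}f-F^\circ\|_{\nu'}<\delta-3\epsilon\tag{4.3}$$
whenever $\nu'$ is mixed, the atoms have moved by less than $\varrho$, and $\widehat{w'}(n)=\widehat w(n)$ for $|n|\le b_0$. We also arrange that the balls of radius $\varrho$ about the atoms are disjoint. Let $V$ be the volume of a ball of radius $\varrho$.

Choose first $\ell\in\mathbb N$, and then $\eta>0$, so that
$$\frac{srA}{\sqrt{V\ell}}<\epsilon,\qquad2r\ell A\eta<\epsilon,\qquad\frac{4(4B+1)^dA^2\eta^2}{\min w}<\epsilon^2.\tag{4.4}$$
Take $H,\gamma,h$ from Lemma 3.2, and let $D$ bound their degrees.

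*Step 2: the new density.* Let $b\ge b_0+4B+4D$. Apply Lemma 3.3 with $L=2D$ and $M=bC+b+1$, and set $\psi(i,j)=i\alpha+j\omega$. If $|i|\le b$ and $j\geq1$, then all coordinates of $\psi(i,j)$ exceed $b$. Together with Lemma 3.3(i), this gives
$$|\psi(v)|>b\qquad\text{for }0<|v|\le b.\tag{4.5}$$
For a function $\Psi$ on $\mathbb T^2$, write $\widetilde\Psi(x)=\Psi(\alpha\cdot x,\omega\cdot x)$. Define
$$w'=w\,\widetilde h,\qquad F'=(1-\widetilde\gamma)F.$$
By (4.5), $\widehat{w'}(n)=\widehat w(n)$ for $|n|\le b_0$. In particular, $w'$ and $w$ have the same mass.

For continuous $\Phi$ and $\Psi$ we have $\int\Phi\widetilde\Psi\to\int\Phi\int\Psi$ as $b\to\infty$. For polynomials this follows from (4.5), and the general case follows by uniform approximation. By Lemma 3.2(iii), for large $b$ we therefore have
$$\|F'\|_{w'}\ge\|F\|_w,\qquad\int|F'|w'\le\theta\int|F|w.\tag{4.6}$$

The cubes $K_v=\psi(v)+[-2B,2B]^d$, where $v=(i,j)$ and $|v|\le2D$, are disjoint by (4.5). They have the following properties.

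(a) If $j<0$, or if $j=0$ and $i\ne0$, then $K_v$ misses $\mathbb N_0^d$. On $K_0\cap\mathbb N_0^d$ we have $\tau\le k_0$.

(b) If $j\ge1$, then $K_v\subset\mathbb N_0^d$, and $\tau>k_0$ on $K_v$ once $b$ is large.

(c) $K_{(i,1)}$ precedes $K_{(i',1)}$ for $i<i'$, and precedes every $K_{(i',j)}$ with $j\ge2$.

In (a), the case $j=0$ uses the opposite signs in $\alpha$. Property (b) uses the finiteness of the fibers of $\tau$. The first part of (c) is Lemma 3.3(iii). The second part holds because $\tau$ is increasing and all coordinates of $\psi(i'-i,j-1)$ exceed $4B$. Fix $b$ so that (4.6) and (b) hold.

*Step 3: the absolutely continuous part.* Set
$$G_t=\sum_{n\in\Lambda_t}\widehat{\widetilde\gamma F}(n)\,e_n,\qquad U_k=F-\sum_{t\le k}G_t.$$
By (b), $G_t=0$ for $t\le k_0$, and $U_k=F'$ for large $k$. We claim that in $L^2(\nu')$, wherever the atoms are placed,
$$\sum_{k>k_0}\|P_kU_k^\circ\|^2\le\frac{4(4B+1)^dA^2\eta^2}{\min w}<\epsilon^2.\tag{4.7}$$

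For $v'\in\operatorname{spec}\gamma$, let $F_{v',k}$ be the sum of those terms $\widehat F(\beta)e_\beta$ for which $\tau(\psi(v')+\beta)\le k$. For other $v'$, set $F_{v',k}=0$. Then
$$U_kw'=\sum_{|v|\le2D}e_{\psi(v)}\Big(\widehat h(v)\,Fw-\sum_{v'}\widehat h(v-v')\,\widehat\gamma(v')\,F_{v',k}\,w\Big).$$
Let $k>k_0$ and $n\in\Lambda_k$. By (a), $\widehat{U_kw'}(n)=0$ unless $n=\psi(v)+\beta\in K_v$ for some $v=(i,j)$ with $j\ge1$. In that case $\widehat h(v)=\widehat H(v)$, and (c) leaves three possibilities for $v'\in\operatorname{spec}\gamma$:

- If $v-v'\in S$, then $F_{v',k}=F$ and $\widehat h(v-v')=\widehat H(v-v')$.
- If $v'-v\in S$, then $F_{v',k}=0$ and $\widehat H(v-v')=0$.
- If $v'=v$, then $\widehat h(v-v')=1$ and $\widehat H(v-v')=0$.

Hence $\langle e_n,U_k^\circ\rangle=E_1(n)-E_2(n)$, where
$$E_1(n)=\widehat{H(1-\gamma)}(v)\,\widehat{Fw}(\beta),\qquad E_2(n)=\widehat\gamma(v)\,\widehat{F_{v,k}w}(\beta).$$
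For all other $n$, set $E_1(n)=E_2(n)=0$. Since $|\widehat w|\le1$, the second factor in each product is at most $A$ in modulus. By Lemma 3.2,
$$\sum_n|E_1(n)|^2\le(4B+1)^dA^2\eta^2\min h,\qquad\sum_n|E_2(n)|^2\le(4B+1)^dA^2\eta^2.\tag{4.8}$$

Now let $g$ have spectrum in $\Lambda_k$, with $\|g\|_{\nu'}=1$. Then $\int|g|^2\widetilde h\le1/\min w$, so $\sum|\widehat g|^2\le1/(\min h\,\min w)$.

A better bound holds on the support of $E_2$. Suppose $n\in\Lambda_k\cap K_v$ with $v\in\operatorname{spec}\gamma$, and let $0\ne v''\in\operatorname{spec}h$. Then $n+\psi(v'')$ lies in $K_{v+v''}$, which misses $\Lambda_k$ by (a) and (c). So in $L^2(\widetilde h\,dx)$, the unit vector $e_n$ is orthogonal to all other $e_m$ with $m\in\Lambda_k$. The sum of $|\widehat g(n)|^2$ over these $n$ is therefore at most $1/\min w$.

Applying Cauchy–Schwarz to $\langle g,U_k^\circ\rangle$ and taking the supremum over $g$, we obtain
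$$\|P_kU_k^\circ\|^2\le\frac2{\min w}\sum_{n\in\Lambda_k}\Big(\frac{|E_1(n)|^2}{\min h}+|E_2(n)|^2\Big).$$
With (4.8), this proves (4.7).

*Step 4: the atoms.* The range of $P_t$ contains $G_t$, but in general not $G_t^\circ$. We use the next $\ell$ steps to cancel the values of $G_t$ at the atoms.

Let $\pi_t=\sum_n|\widehat{G_t}(n)|$. Each $\Lambda_t$ meets at most one cube $K_{(i,1)}$, so Lemma 3.2(i) gives
$$\sum_t\pi_t\le A,\qquad\sum_t\pi_t^2\le A^2\eta^2.\tag{4.9}$$
Fix $m_k\in\Lambda_k$ for each $k$. Move the atoms independently, each to a uniformly distributed point of its ball. This defines $\nu'$. Summing over the new atoms $a$, put
$$z_{t,j}(x)=\sum_aG_t(a)\Big(\mathbf 1_{\{a\}}(x)-\frac1\ell\sum_{i=1}^je_{m_{t+i}}(x-a)\Big),\qquad t>k_0,\quad0\le j\le\ell.$$
Set $z_{t,j}=0$ for all integers $t\le k_0$. Note that $\|z_{t,j}\|_{\nu'}\le2r\pi_t$ and $G_t^\circ+z_{t,0}=G_t$.

Let $\Delta_t=\ell^{-1}\sum_{i=1}^\ell e_{m_{t+i}}$, so that $\Delta_t(0)=1$ and $\int|\Delta_t|^2=1/\ell$. Let $\nu_a$ be $\nu'$ with the atom $a$ removed. It is independent of the position of $a$, which has density at most $1/V$. Therefore
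$$\mathbb E\,\|\mathbf 1_{\{a\}}-\Delta_t(\cdot-a)\|_{\nu'}^2=\mathbb E\int|\Delta_t(x-a)|^2\,d\nu_a(x)\le\frac1{V\ell}.$$
Hence $\mathbb E\|z_{t,\ell}\|_{\nu'}\le r\pi_t/\sqrt{V\ell}$. By (4.9) and (4.4), we can fix the positions so that, for all $s$ triples,
$$\sum_t\|z_{t,\ell}\|_{\nu'}<\epsilon.\tag{4.10}$$

*Step 5: comparison.* For $k\geq k_0$, set
$$u_k=U_k^\circ-\sum_{j=0}^{\ell-1}z_{k-j,j}.$$
Then $u_{k_0}=F^\circ$, and $u_k=(F')^\circ$ for large $k$. For $k>k_0$,
$$u_k-u_{k-1}=-G_k-\sum_{j=1}^\ell(z_{k-j,j}-z_{k-j,j-1})+z_{k-\ell,\ell}.$$
Each difference in the sum is a multiple of $e_{m_k}$. So every term on the right except the last lies in the range of $P_k$, and (4.10) gives
$$\sum_{k>k_0}\|(1-P_k)(u_k-u_{k-1})\|<\epsilon.$$
By (4.7), (4.9) and (4.4),
$$\Big(\sum_{k>k_0}\|P_ku_k\|^2\Big)^{1/2}<\epsilon+2r\ell A\eta<2\epsilon.$$
Lemma 3.1 and (4.3) now yield $\lim_k\|T_k^{\nu'}f-(F')^\circ\|_{\nu'}<\delta$. Together with (4.6), this completes the proof. ∎

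Once the remainders are concentrated on a set of small measure, most of the density can be replaced by atoms.

**Corollary 4.3.** *Under the assumptions of Proposition 4.2, let $\epsilon>0$. There is a mixed measure $\nu'=\sigma'+w'dx\in\mathcal U$ with $\int w'<\epsilon$, for which each $f_i$ has a $\delta_i$-remainder. Here $\sigma'$ is obtained by moving each atom of $\sigma$ by less than $\varrho$ and adding new atoms.*

*Proof.* Decrease $\epsilon$ so that each $F_i$ is a $(\delta_i-\epsilon)$-remainder. After finitely many applications of Proposition 4.2, with total displacement less than $\varrho$, we may assume in addition that $\sum_i\int|F_i|w<\epsilon^2$.

The set $E=\{\sum_i|F_i|\ge\epsilon\}$ then satisfies $\int_Ew<\epsilon$ and $\int_{E^c}|F_i|^2w<\epsilon^2$. Approximating $\mathbf 1_E$ in $L^1$, we get a polynomial $\chi$ with $0<\chi<1$ and
$$\int\chi w<\epsilon,\qquad\int|F_i|^2(1-\chi)w<\epsilon^2.$$
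Set $w'=\chi w$, so that $\|F_i\|_{w'}>1-\delta_i$. Choose $k_0$ so that $\widehat{F_iw'}(n)=0$ when $\tau(n)>k_0$, and so that $g_i=T_{k_0}^\nu f_i$ satisfies $\|g_i-F_i^\circ\|_\nu<\delta_i-\epsilon$.

Let $\nu'=\sigma+\sigma_1+w'dx$, where $\sigma_1\geq0$ is finitely supported, has no atom in common with $\sigma$, and has mass $\int(1-\chi)w$. As $\sigma_1\to(1-\chi)w\,dx$, we have $\nu'\to\nu$. By continuity and (4.1),
$$\|T_{k_0}^{\nu'}f_i-F_i^\circ\|_{\nu'}^2\longrightarrow\int|g_i|^2d\sigma+\int|g_i|^2(1-\chi)w+\int|g_i-F_i|^2\chi w.$$
Replacing $g_i$ by $g_i-F_i$ in the middle term turns the right side into $\|g_i-F_i^\circ\|_\nu^2$, and changes its square root by less than $\epsilon$. For a suitable $\sigma_1$ we thus have $\nu'\in\mathcal U$ and $\|T_{k_0}^{\nu'}f_i-F_i^\circ\|_{\nu'}<\delta_i$. This distance does not increase after $k_0$. ∎

## 5. Atomic and fractal measures

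We now iterate Corollary 4.3 and pass to the limit.

*Proof of Theorem 2.5.* Let $\delta_i=2^{-i}\varepsilon$. We construct polynomials $f_s$, mixed measures $\nu_s=\sigma_s+w_s\,dx$, and open sets $\mathcal U_s\ni\nu_s$, such that $f_i$ has a $\delta_i$-remainder for $\nu_s$ whenever $i\le s$. Start with $\nu_0=dx$, and let $\mathcal U_0$ consist of all probability measures.

At stage $s$ we first choose $f_s$. For $s=1$, the function $f_1=e^{-2\pi ix_1}$ is a $\delta_1$-remainder of itself for $\nu_0$. For $s\geq2$, take an integer $N>\deg w_{s-1}$ and put
$$F=\Big(\int w_{s-1}\Big)^{-1/2}e^{-2\pi iNx_1}.$$
By (4.1), $F^\circ$ is a unit vector in $L^2(\nu_{s-1})$ fixed by every $T_k$. Choose a polynomial $f_s$ with $\|f_s-F^\circ\|_{\nu_{s-1}}<\delta_s$ and $\|f_s\|_{\nu_{s-1}}<1$. Then $F$ is a $\delta_s$-remainder of $f_s$. Shrink $\mathcal U_{s-1}$ about $\nu_{s-1}$ so that $\|f_s\|_\mu<1$ for all $\mu\in\mathcal U_{s-1}$.

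Next apply Corollary 4.3, with $\epsilon=\varrho=2^{-s}$, to obtain $\nu_s\in\mathcal U_{s-1}$. By (4.2) and continuity, there is an open set $\mathcal U_s\ni\nu_s$, with closure in $\mathcal U_{s-1}$, such that
$$\|T_s^\mu f_i\|_\mu>1-2\delta_i\qquad(\mu\in\mathcal U_s,\ i\le s).\tag{5.1}$$

Each atom, once created, keeps its mass and moves by less than $2^{-s}$ at stage $s$. So its position converges. Since $\int w_s\to0$, the masses of all the atoms add up to $1$. Hence $\nu_s$ converges to a purely atomic probability measure $\mu$, and $\mu\in\overline{\mathcal U_{s+1}}\subset\mathcal U_s$ for all $s$.

Since $\|T_kf_i\|_\mu$ is nonincreasing in $k$, (5.1) gives $\|T_kf_i\|_\mu>1-2\delta_i$ for all $k$ and $i$. Also $\|f_i\|_\mu\le1$. This proves (i) and (ii).

For the non-atomic example, we add one operation before choosing $\mathcal U_s$: split every atom of $\nu_s$ into distinct nearby atoms, each of mass less than $2^{-s}$. If the pieces are close enough, the new $\nu_s$ still lies in $\mathcal U_{s-1}$. The remainders also persist, by continuity and (4.1), because the index beyond which $P_kF^\circ=0$ does not depend on the atoms.

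Let $O_s$ be a finite union of open balls covering the atoms, with $\sum(\operatorname{diam})^{1/s}<2^{-s}$. We require also that every measure in $\mathcal U_s$ give mass greater than $1-2^{-s}$ to $O_s$, and have no atom of mass $\ge2^{-s}$. Both conditions are open and hold at $\nu_s$. By compactness there is $\mu\in\bigcap_s\mathcal U_s$. It satisfies (i) and (ii), has no atoms, and is carried by $\limsup_sO_s$, a set of Hausdorff dimension zero. ∎

**Remark 5.1** (Relaxation). Theorem 2.1 remains true with the factors $1-\lambda P_k$, for any $0<\lambda<2$ [JJKS, Theorem 7.9]. Theorem 2.5 also holds for these factors, with $\mu$ depending on the fixed $\lambda$.

Indeed, if $x_k=(1-\lambda P_k)x_{k-1}$, then
$$P_k(x_k-u_k)=(1-\lambda)P_k(x_{k-1}-u_{k-1})-y_k,\qquad y_k=\lambda P_ku_k+(1-\lambda)P_k(u_k-u_{k-1}).$$
By Cauchy–Schwarz,
$$\|P_k(x_k-u_k)\|^2\le\|P_k(x_{k-1}-u_{k-1})\|^2+\frac{\|y_k\|^2}{\lambda(2-\lambda)}.$$
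So Lemma 3.1 holds with this last term in place of $\|P_ku_k\|^2$. In Proposition 4.2, both $\sum\|P_ku_k\|^2$ and $\sum\|u_k-u_{k-1}\|^2$ are $O(\eta^2)$ by (4.7) and (4.9), with constants fixed before $\eta$. It suffices to decrease $\eta$.

## 6. Orderings adapted to the measure

For $d=2$, the order of the quantifiers in Theorem 2.5 cannot be reversed. This follows from a diagonal argument applied to the row projections of [HJW].

**Proposition 6.1.** *Every slice-singular probability measure $\mu$ on $\mathbb T^2$ has an effective enumeration which extends the coordinatewise order.*

*Proof.* Write $d\mu=\sigma^x(dy)\,d\xi(x)$, and let $\Pi_q$ be the projection onto $e^{2\pi iqy}L^2(\xi)$. In each fiber $L^2(\sigma^x)$ it acts as the projection onto $e^{2\pi iqy}$. By Theorem 2.1 and dominated convergence,
$$(1-\Pi_M)\cdots(1-\Pi_0)\to0\quad\text{strongly as }M\to\infty.\tag{6.1}$$
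Let $P_{p,q}$ be the projection onto $e_{(p,q)}$. Multiplication by $e_{(p,q)}$ maps $L^2(\xi)$ unitarily onto the range of $\Pi_q$. So Theorem 2.1, applied to $\xi$, shows that for fixed $p$ and $q$,
$$(1-P_{N,q})\cdots(1-P_{p,q})\to1-\Pi_q\quad\text{strongly as }N\to\infty.\tag{6.2}$$

Let $\{\varphi_i\}$ be dense in $L^2(\mu)$. Suppose that before stage $s$ we have enumerated a rectangle $[0,N']\times[0,M']$, starting from the single point $(0,0)$. Let $T$ be the corresponding product. By (6.1), choose $M>M'$ with
$$\|(1-\Pi_M)\cdots(1-\Pi_0)T\varphi_i\|<1/s,\qquad i\le s.$$
List the new points of $[0,N]\times[0,M]$ row by row, from the bottom and from the left. Finite products of strongly convergent contractions converge strongly. By (6.2), for large $N>N'$ the new product therefore sends each $\varphi_i$, $i\le s$, to a vector of norm less than $1/s$.

The resulting enumeration extends the coordinatewise order. It satisfies $T_k\varphi_i\to0$ for every $i$, and so it is effective. ∎

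Our construction does not produce self-similar measures, and it uses the assumption that $\tau$ is increasing. Two problems are left open.

**Question 6.2.** Is the ordering by total degree effective for the Sierpinski gasket measure of [JST, Section 6]?

**Question 6.3.** Is there an enumeration of $\mathbb N_0^2$ which is effective for all slice-singular measures at once? By Theorem 2.5, it cannot be increasing.
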